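\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry,bm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\bp}{\bar{\bm{p}}}
\newcommand{\HH}{\mathcal{H}}

\title{Recovering the Shannon Entropy from the Marginal\\ of a Size-Biased Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stick-breaking weights of the Pitman--Yor process are species probabilities listed in order of discovery.
A recent entropy estimator averages these weights and uses the entropy of the resulting marginal distribution.
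We ask what such a marginal reveals about the entropy of an arbitrary fixed or random population.
We prove that it confines the mean Shannon entropy to an interval whose length is Euler's constant $\gamma$, and that no smaller length is possible.
The left endpoint is the layered entropy of the marginal, and Pitman--Yor processes approach the right endpoint.
The Shannon entropy of the marginal, by contrast, can exceed the population entropy $h$ by an unbounded amount.
We find the exact maximum of this excess for random populations, which is $\log h+o(1)$, and show that it drops to $\log h-\gamma+o(1)$ for fixed populations.
We also show that the marginal determines the R\'enyi entropy of order $\nu$ up to a bounded error if and only if $1\le\nu<3$.
These results sharpen the classical entropy bounds for move-to-front coding.
\end{abstract}

\section{Introduction}\label{sec:intro}

Estimates of diversity from small samples depend heavily on how unseen species are treated.
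Archer et al.~\cite{Archer} model their relative abundances by a Pitman--Yor process and take the expectation of the Shannon entropy.
Hashino and Tsukuda~\cite{HT} reverse the two operations.
They first take the expectation of the stick-breaking weights, which gives their marginal Pitman--Yor process, and then compute its entropy.
The stick-breaking weights are distributed as the species probabilities in order of discovery~\cite{Pitman}, so the same marginal can be formed for any population.
This raises the question studied here: \emph{how much does the marginal tell us about the entropy of the population?}

We begin with some notation.
A population is a finite or infinite probability vector $\p=(p_1,p_2,\ldots)$ with positive entries.
It may be fixed or random.
Its Shannon entropy is $H(\p)=-\sum_ip_i\log p_i$, with natural logarithms.
We write $\bar p_k$ for the expected probability of the $k$-th species to be discovered, and call $\bp=(\bar p_1,\bar p_2,\ldots)$ the marginal of $\p$.
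The digamma function is $\psi$, and $\gamma=-\psi(1)=0.5772\ldots$.
For $x\ge1$ and a nonincreasing probability vector $\q$, put
\begin{equation}\label{eq:g}
g(x)=x\log x-(x-1)\log(x-1)=1+\int_0^1\log(x-u)\,\mathrm{d}u,
\qquad
\Lambda(\q)=\sum_{k\ge1}q_kg(k).
\end{equation}
The functional $\Lambda$ goes back to Shannon~\cite{Shannon}, who proved $\Lambda(\q)\le H(\q)$.
Li~\cite{Li} named it the discrete layered entropy and proved $H(\q)\le\Lambda(\q)+\log(1+\Lambda(\q)/e)+1$.
For general $\q$, a gap of logarithmic order is unavoidable.

The marginal is also the stationary law of the search cost under the move-to-front rule with independent requests~\cite{Donnelly,FillHolst}.
Limit laws for random request probabilities are given in \cite{Barrera,Leisen}, and Long~\cite{Long} proves stochastic comparisons along rays from the uniform distribution.
The link with entropy comes from move-to-front coding~\cite{Bentley,Elias,Ryabko}.
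Its classical analysis gives, for fixed $\p$,
\begin{equation}\label{eq:classical}
\sum_k\bar p_k\log k\le H(\p),
\qquad
H(\p)\le H(\bp)\le H(\p)+\log(1+H(\p))+O(1).
\end{equation}
The general converses to the first inequality~\cite{AlonOrlitsky,Li} lose a term of order $\log H(\p)$.
We are not aware of an earlier converse with a bounded loss, or of sharp constants in the last inequality of \eqref{eq:classical}.

Our main result is that every fixed or random population satisfies
\begin{equation}\label{eq:main}
\Lambda(\bp)\le\E H(\p)\le\Lambda(\bp)+\gamma,
\end{equation}
and that both constants are optimal.
Since $g(k)-\log k$ increases from $0$ to $1$, the left inequality improves the first bound in \eqref{eq:classical} by up to one nat.
It does not follow from Shannon's inequality for $\bp$, because $H(\bp)$ lies above $\E H(\p)$.
The right inequality replaces the logarithmic loss by a constant.
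No assumption on the tail of $\p$ is needed.

Section~\ref{sec:marginal} collects elementary properties of the marginal, and Section~\ref{sec:main} proves \eqref{eq:main}.
Section~\ref{sec:PY} treats the Pitman--Yor process, shows that $\gamma$ is optimal, and compares the two estimators mentioned above.
Section~\ref{sec:shannon} determines how large $H(\bp)$ can be.
Section~\ref{sec:renyi} answers the question for R\'enyi entropies, and Section~\ref{sec:conclusion} concludes.

\section{The marginal of a population}\label{sec:marginal}

\subsection{Order of discovery}

\begin{dfn}
Given $\p$, let $I_1,I_2,\ldots$ be the distinct species in an infinite independent sample from $\p$, in order of first appearance.
Put $\tilde p_k=p_{I_k}$, with $\tilde p_k=0$ if there are fewer than $k$ species.
The sequence $(\tilde p_k)$ is the size-biased permutation of $\p$, and the marginal is given by $\bar p_k=\E\tilde p_k$.
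\end{dfn}

Let $R_k=1-\tilde p_1-\cdots-\tilde p_k$, with $R_0=1$.
Given $\p$ and $I_1,\ldots,I_{k-1}$, an undiscovered species $i$ comes next with probability $p_i/R_{k-1}$.
Let $X$ be a further independent draw from $\p$, and define $Z$ by $I_Z=X$.
Then $\Pb(Z=k)=\bar p_k$.
We write
\[
\delta=\bar p_1=\E\sum_ip_i^2 .
\]

We will use the standard construction by exponential clocks~\cite{FillHolst}.
If $\xi_1,\xi_2,\ldots$ are independent standard exponential variables, then sorting the times $\xi_i/p_i$ produces the order of discovery.
Given this order, the gaps between successive times are independent and exponential, with rates equal to the mass not yet discovered.

\subsection{Mixtures of uniform populations}

For a nonincreasing probability vector $\q$, let $M$ have the law $\Pb(M=m)=m(q_m-q_{m+1})$.
Let $\bm u(\q)$ be the random population that is uniform on $M$ species.

\begin{prop}\label{prop:uniform}
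Every marginal is nonincreasing.
Conversely, a nonincreasing probability vector $\q$ is the marginal of $\bm u(\q)$, and $\E H(\bm u(\q))=\Lambda(\q)$.
\end{prop}

\begin{proof}
The first claim follows from Lemma~\ref{lem:swap} below.
For $\bm u(\q)$, the variable $Z$ is uniform on $\{1,\ldots,M\}$ given $M$.
Hence $\Pb(Z=k)=\sum_{m\ge k}(q_m-q_{m+1})=q_k$.
Since $\sum_{k\le m}g(k)=m\log m$, we also have $\E g(Z)=\E\log M$.
\end{proof}

\begin{lem}\label{lem:swap}
For a fixed population and $1\le k<l$,
\[
\bar p_k-\bar p_{k+1}\ge\E\sum_{\{i,j\}}p_ip_j(p_i-p_j)^2,
\qquad
\E[\tilde p_k\tilde p_l]\le4\delta^2,
\]
where the sum is over unordered pairs of species outside $\{I_1,\ldots,I_{k-1}\}$.
\end{lem}

\begin{proof}
Condition on $I_1,\ldots,I_{k-1}$ and write $R=R_{k-1}$.
If fewer than two species remain, then $\tilde p_{k+1}=0$.
Otherwise, the probability that $(I_k,I_{k+1})=(i,j)$ minus the probability that $(I_k,I_{k+1})=(j,i)$ is
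\[
\frac{p_ip_j(p_i-p_j)}{R(R-p_i)(R-p_j)}.
\]
Multiplying by $p_i-p_j$ and summing gives the first inequality.

The later discoveries have the same law after $(i,j)$ as after $(j,i)$.
Therefore $\E[\tilde p_n(\tilde p_k-\tilde p_{k+1})]\ge0$ whenever $n\notin\{k,k+1\}$, and repeated use gives $\E[\tilde p_k\tilde p_l]\le\E[\tilde p_1\tilde p_2]$.
If $\max_ip_i\le1/2$, then $\E[\tilde p_1\tilde p_2]=\sum_ip_i^2(\delta-p_i^2)/(1-p_i)\le2\delta^2$.
If not, then $\delta>1/4$ and $\tilde p_1\tilde p_2\le1/4\le4\delta^2$.
\end{proof}

\section{Entropy bounds from the marginal}\label{sec:main}

\begin{thm}\label{thm:main}
Every fixed or random population satisfies
\[
\Lambda(\bp)\le\E H(\p)\le\Lambda(\bp)+\gamma,
\]
where infinite values are allowed.
If $\E H(\p)<\infty$, then equality holds on the left if and only if $\p$ is almost surely uniform on a finite, possibly random, number of species.
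\end{thm}

\begin{proof}
Since $\Lambda(\bp)=\E g(Z)$ and $g\ge0$, we may condition on $\p$.
The claims then follow from Propositions~\ref{prop:lower} and~\ref{prop:upper} below.
\end{proof}

\subsection{The lower bound}

We construct a supermartingale along the order of discovery that is constant for uniform populations.

\begin{prop}\label{prop:lower}
For a fixed population, $\Lambda(\bp)\le H(\p)$.
If $H(\p)<\infty$, equality holds if and only if $\p$ is uniform.
\end{prop}

\begin{proof}
We may assume $H(\p)<\infty$.
For $m=0,1,\ldots$ and $x>0$, define
\[
\varphi_m(x)=\int_0^1\Big\{1+\log\Big(m+\frac ux\Big)\Big\}\mathrm{d}u
=x\int_0^{1/x}\{1+\log(m+s)\}\,\mathrm{d}s,
\qquad
B_m(\p)=\sum_jp_j\varphi_m(p_j).
\]
Then $B_0(\p)=H(\p)$ and $\varphi_m(1)=g(m+1)$.
For $m\ge1$, the function $v\mapsto\varphi_m(e^v)$ is positive and strictly convex, because the integrand $1+\log(m+ue^{-v})$ is.
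Splitting the second integral at $s=1$ gives
\begin{equation}\label{eq:split}
\varphi_m(x)=xg(m+1)+(1-x)\varphi_{m+1}\Big(\frac{x}{1-x}\Big)\qquad(0<x<1).
\end{equation}

Let $\p^{(i)}=(p_j/(1-p_i))_{j\ne i}$.
We claim that
\begin{equation}\label{eq:step}
B_m(\p)\ge\sum_ip_i\big\{p_ig(m+1)+(1-p_i)B_{m+1}(\p^{(i)})\big\}.
\end{equation}
With one species, the last term is read as zero and equality holds.
Otherwise, apply \eqref{eq:split} and cancel $\delta g(m+1)$ from both sides.
The claim becomes
\[
\sum_{i\ne j}p_ip_j\,\varphi_{m+1}\Big(\frac{p_j}{1-p_j}\Big)
\ge\sum_{i\ne j}p_ip_j\,\varphi_{m+1}\Big(\frac{p_j}{1-p_i}\Big).
\]
All terms are positive, so we may group them by unordered pairs.
For a pair with masses $a\ge b$, it suffices to show
\[
\varphi_{m+1}\Big(\frac a{1-a}\Big)+\varphi_{m+1}\Big(\frac b{1-b}\Big)
\ge\varphi_{m+1}\Big(\frac a{1-b}\Big)+\varphi_{m+1}\Big(\frac b{1-a}\Big).
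\]
The two arguments on the right lie between those on the left and have the same product.
Convexity of $v\mapsto\varphi_{m+1}(e^v)$ gives the inequality, strictly if $a>b$.
Thus \eqref{eq:step} holds, and for $m=0$ it is strict unless $\p$ is uniform.

Let $\p^{[m]}$ be the normalized population of species left after $m$ discoveries, and put
\[
L_m=\sum_{k=1}^m\tilde p_kg(k)+R_mB_m(\p^{[m]}),
\]
where the last term is zero if $R_m=0$.
Applying \eqref{eq:step} to $\p^{[m]}$ and multiplying by $R_m$ shows that $(L_m)$ is a supermartingale.
As $B_m\ge0$,
\[
\sum_{k=1}^m\bar p_kg(k)\le\E L_m\le\E L_1\le L_0=H(\p)\qquad(m\ge1).
\]
Letting $m\to\infty$ proves the inequality, with strictness for nonuniform $\p$.
Equality for uniform $\p$ is contained in Proposition~\ref{prop:uniform}.
\end{proof}

\begin{rem}
For two species, Proposition~\ref{prop:lower} is the known inequality $4p_1p_2\log2\le H(\p)$; see Tops\o e~\cite{Topsoe}.
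\end{rem}

\subsection{The upper bound}

For a probability vector $\bm r$ with tails $t_k=\sum_{j>k}r_j$, the definition of $g$ gives
\[
r_kg(t_{k-1}/r_k)=-r_k\log r_k+t_{k-1}\log t_{k-1}-t_k\log t_k .
\]
Summing over the support, we obtain the chain rule in the form
\begin{equation}\label{eq:chain}
H(\bm r)=\sum_kr_k\,g(t_{k-1}/r_k).
\end{equation}
The ratio $r_k/t_{k-1}$ is the hazard rate of $\bm r$ at $k$.
The proof below rests on the fact that $Z$ has a nondecreasing hazard rate after a suitable conditioning.

\begin{prop}\label{prop:upper}
For a fixed population, $H(\p)\le\Lambda(\bp)+\gamma$.
\end{prop}

\begin{proof}
Entropy is invariant under permutations.
Applying \eqref{eq:chain} to $(\tilde p_k)$ and taking expectations gives
\[
H(\p)=\E\,g(R_{Z-1}/p_X).
\]
Condition on $X=i$ and on the relative order $J_1,J_2,\ldots$ in which the species other than $i$ are discovered.
Put $\rho_k=1-p_i-p_{J_1}-\cdots-p_{J_k}$, with $\rho_k=0$ once these species are exhausted.
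The gaps between their clock times are independent and exponential with rates $\rho_0,\rho_1,\ldots$.
The clock of $i$ is independent of them.
By lack of memory, the conditional hazard rate of $Z$ is
\[
\eta_k=\frac{p_i}{p_i+\rho_{k-1}}.
\]
This is nondecreasing in $k$, and $\eta_Z=p_X/R_{Z-1}$.
Applying Lemma~\ref{lem:IFR} below to the conditional law and averaging yields $H(\p)=\E g(1/\eta_Z)\le\E g(Z)+\gamma$.
\end{proof}

\begin{lem}\label{lem:IFR}
Let $0<\eta_1\le\eta_2\le\cdots\le1$, and let $\Pb(Y=k)=\eta_k\prod_{j<k}(1-\eta_j)$ for $k\ge1$.
Then $\E g(1/\eta_Y)\le\E g(Y)+\gamma$.
\end{lem}

\begin{proof}
Let $G_\eta$ be geometric on $\{1,2,\ldots\}$ with success probability $\eta$, and put
\[
D_m(\eta)=\E g(m+G_\eta)-g(1/\eta)\qquad(m=0,1,\ldots,\quad 0<\eta\le1).
\]
We first show that $D_m$ is increasing.
Write $w=1-e^{-t}$.
Since $g(1)=0$ and $g'(x)=\log\{x/(x-1)\}$, Frullani's integral gives
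\[
g(x)=\int_0^\infty(1-e^{-(x-1)t})\frac{w}{t^2}\,\mathrm{d}t .
\]
With $a=1/\eta-1$, we have $\E e^{-(G_\eta-1)t}=1/(1+aw)$.
Moreover, $t/w=t/2+(t/2)\coth(t/2)\ge1+t/2$.
Hence, for $a>0$,
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}a}\E g(m+G_\eta)
&=\int_0^\infty\frac{e^{-mt}}{(t/w+at)^2}\,\mathrm{d}t
\le\int_0^\infty\frac{\mathrm{d}t}{\{1+(a+1/2)t\}^2}\\
&=\frac1{a+1/2}<\log\Big(1+\frac1a\Big)=g'(1+a).
\end{align*}
Thus $D_m$ decreases in $a$ and increases in $\eta$.

Next let $U$ be an independent uniform variable on $(0,1)$.
The density of $\eta(G_\eta-U)$ at $x>0$ is $(1-\eta)^{\lfloor x/\eta\rfloor}$.
It is bounded by $e^{1-x}$ and tends to $e^{-x}$ as $\eta\to0$.
By \eqref{eq:g} and dominated convergence,
\begin{equation}\label{eq:geom}
\E g(G_\eta)+\log\eta\to1+\int_0^\infty e^{-x}\log x\,\mathrm{d}x=1-\gamma\qquad(\eta\to0).
\end{equation}
Expanding the logarithm in \eqref{eq:g} also gives
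\begin{equation}\label{eq:gapprox}
0\le1+\log x-g(x)=\sum_{n\ge1}\frac{x^{-n}}{n(n+1)}\le\frac1x .
\end{equation}
Therefore $D_0(0+)=-\gamma$, and so $D_0\ge-\gamma$.

Finally, for $n\ge0$, define
\[
A_n=\E[g(Y)-g(1/\eta_Y);\,Y\le n]+\Pb(Y>n)D_n(\eta_{n+1}).
\]
The identity $D_n(\eta)=\eta\{g(n+1)-g(1/\eta)\}+(1-\eta)D_{n+1}(\eta)$ implies
\[
A_{n+1}-A_n=\Pb(Y>n+1)\{D_{n+1}(\eta_{n+2})-D_{n+1}(\eta_{n+1})\}\ge0 .
\]
We have $\Pb(Y>n)\le(1-\eta_1)^n$ and $D_n(\eta_{n+1})=O(\log n)$.
It follows that
\[
\E[g(Y)-g(1/\eta_Y)]=\lim_{n\to\infty}A_n\ge A_0=D_0(\eta_1)\ge-\gamma.\qedhere
\]
\end{proof}

\section{The Pitman--Yor case}\label{sec:PY}

\subsection{Optimality of Euler's constant}

Let $0\le d<1$ and $\alpha>-d$.
We write $\p\sim\mathrm{PY}(d,\alpha)$ if $p_k=V_k\prod_{j<k}(1-V_j)$ with independent $V_k\sim\mathrm{Beta}(1-d,\alpha+kd)$.
This law is invariant under size-biased permutation~\cite{Pitman}.
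Hence $\bar p_k=\E p_k$, and $\bp$ is the marginal Pitman--Yor process of \cite{HT}.
As noted there, it is geometric for $d=0$ and a Waring distribution otherwise.
We have $\delta=(1-d)/(1+\alpha)$ and, as in \cite{Archer},
\begin{equation}\label{eq:PYmean}
\E H(\p)=-\E\log V_1=\psi(1+\alpha)-\psi(2-d)+\frac1{1-d}.
\end{equation}

\begin{prop}\label{prop:PY}
Let $\p\sim\mathrm{PY}(d,\alpha)$ with $\alpha\ge0$.
As $\delta\to0$, uniformly in $(d,\alpha)$,
\begin{align}
\E H(\p)-\Lambda(\bp)&=\gamma+\psi(1/d)+\log d-\psi(2-d)+o(1),\label{eq:PY1}\\
H(\bp)-\E H(\p)&=\psi(2-d)-\log(1-d)+o(1),\label{eq:PY2}
\end{align}
where $\psi(1/d)+\log d$ is read as $0$ for $d=0$.
\end{prop}

\begin{proof}
For $d=0$, the variable $Z$ has the law of $G_\delta$ and $H(\bp)=g(1/\delta)$.
Both formulas then follow from \eqref{eq:geom}, \eqref{eq:gapprox} and \eqref{eq:PYmean}.

For $d>0$, put $a=(1-d)/d$ and $b=(\alpha+d)/d$.
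The hazard rate of $Z$ is $\eta_k=\E V_k=a/(a+b+k-1)\le\delta$.
Thus $\Pb(Z>k)=\E(1-W)^k$ with $W\sim\mathrm{Beta}(a,b)$, and we may take $Z$ to be geometric with parameter $W$.
Since $a+b=(1+\alpha)/d$ and $0<\psi'(x)-1/x<1/x^2$,
\begin{equation}\label{eq:psi}
\psi(a+b)=\psi(1+\alpha)-\log d+O(\delta).
\end{equation}
The left side of \eqref{eq:geom} is bounded on $(0,1]$, and $\E W=\delta\to0$.
Therefore
\[
\Lambda(\bp)=-\E\log W+1-\gamma+o(1)=\psi(a+b)-\psi(a)+1-\gamma+o(1).
\]
Substituting \eqref{eq:psi} and $\psi(a)=\psi(1/d)-d/(1-d)$ proves \eqref{eq:PY1}.

By \eqref{eq:chain} and \eqref{eq:gapprox},
\[
H(\bp)=\E g(1/\eta_Z)=1-\log a+\E\log(a+b+Z-1)+O(\delta).
\]
We have $0\le\psi(x+1)-\log x\le1/x$ and $a+b\ge1$.
Also $\E[1/Z]\to0$, because $\bar p_k\le\delta$ for all $k$.
So the last logarithm may be replaced by $\psi(a+b+Z)$ with an error $o(1)$.
Given $Z$, the law of $W$ is $\mathrm{Beta}(a+1,b+Z-1)$, and hence
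\[
\E\psi(a+b+Z)=\psi(a+1)-\E\log W=\frac1a+\psi(a+b).
\]
Using \eqref{eq:psi}, we obtain $H(\bp)=1/(1-d)-\log(1-d)+\psi(1+\alpha)+o(1)$, which is \eqref{eq:PY2}.
\end{proof}

\begin{cor}\label{cor:gamma}
The constant $\gamma$ in Theorem~\ref{thm:main} cannot be reduced, even for fixed populations.
Moreover,
\[
\sup|\E H(\p)-\E H(\p')|=\gamma,
\]
where the supremum is over pairs of random populations with finite mean entropies and the same marginal.
\end{cor}

\begin{proof}
Theorem~\ref{thm:main} bounds the supremum by $\gamma$.
Take $\p\sim\mathrm{PY}(d,0)$ and $\p'=\bm u(\bp)$.
By Proposition~\ref{prop:uniform} and \eqref{eq:PY1}, $\E H(\p)-\E H(\p')=\E H(\p)-\Lambda(\bp)\to\gamma$ as $d\to1$.
A smaller constant valid for all fixed populations would pass to this example by averaging.
\end{proof}

Thus $\Lambda(\bp)+\gamma/2$ approximates $\E H(\p)$ within $\gamma/2<0.29$, and no function of the marginal has a smaller worst-case error.

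\subsection{Consequences for entropy estimation}

\begin{rem}
Suppose that $T$ species are seen in a sample of size $N$.
Under a $\mathrm{PY}(d,\alpha)$ prior, the unseen mass has posterior mean $c=(\alpha+Td)/(N+\alpha)$.
The normalized unseen population $\bm\pi$ is independent of that mass, with law $\mathrm{PY}(d,\alpha+Td)$.
It contributes $c\,\E H(\bm\pi)$ to the posterior mean entropy of \cite{Archer}, and $cH(\bar{\bm\pi})$ to the entropy of the predictive vector used in \cite{HT}.
By \eqref{eq:PY2}, as $\alpha+Td\to\infty$ the second contribution exceeds the first by
\[
c\{\psi(2-d)-\log(1-d)+o(1)\}.
\]
The main term in braces is $1-\gamma\approx0.42$ at $d=0$, is about $0.73$ at $d=1/2$, and diverges as $d\to1$.
This compares the two methods at the same hyperparameters.
It is not a statement about their bias at a given true population.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} applies after sampling under any prior.
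Let $\mathbf y$ be the data, $C_0$ the unseen mass, and $\bm\pi$ the normalized unseen population.
Let $v_k$ be the posterior mean probability of the $k$-th new species to be discovered.
Apply the theorem to $\bm\pi$ given $(\p,\mathbf y)$, multiply by $C_0$, and average over the posterior.
This gives
\[
\sum_kv_kg(k)\le\E[C_0H(\bm\pi)\mid\mathbf y]\le\sum_kv_kg(k)+\gamma\,\E[C_0\mid\mathbf y].
\]
\end{rem}

\section{The Shannon entropy of the marginal}\label{sec:shannon}

Concavity gives $H(\bp)\ge\E H(\p)$.
We now determine how large the difference can be.

\subsection{Random populations}

For $\beta>1$, let $C(\beta)=\sum_ke^{-\beta g(k)}$, and let $\q_\beta$ be the probability vector with entries $e^{-\beta g(k)}/C(\beta)$.
We have $g(1)=0$, and $1+\log(k-1)\le g(k)\le1+\log k$ for $k\ge2$.
With $\zeta$ the Riemann zeta function, this gives
\begin{equation}\label{eq:C}
e^{-\beta}\zeta(\beta)\le C(\beta)\le1+e^{-\beta}\zeta(\beta).
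\end{equation}

\begin{thm}\label{thm:random}
For every $h>0$, the maximum of $H(\bp)$ over random populations with $\E H(\p)=h$ is
\[
F(h)=\min_{\beta>1}\{\beta h+\log C(\beta)\}.
\]
The only maximizer in law is $\bm u(\q_\beta)$, where $\Lambda(\q_\beta)=h$.
As $h\to\infty$, $F(h)=h+\log h+o(1)$.
\end{thm}

\begin{proof}
Gibbs' inequality and Theorem~\ref{thm:main} give, for every $\beta>1$,
\[
H(\bp)\le\beta\Lambda(\bp)+\log C(\beta)\le\beta h+\log C(\beta).
\]
The first step is the usual maximum entropy bound; compare \cite[Proposition~5]{Li}.
The function $\Lambda(\q_\beta)=-(\log C)'(\beta)$ is continuous and strictly decreasing, from $\infty$ to $0$.
For the $\beta$ at which it equals $h$, both inequalities are equalities exactly when $\bp=\q_\beta$ and $\p$ is almost surely uniform.
The marginal of such a population determines the law of its number of species, so these conditions characterize $\bm u(\q_\beta)$.

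Write $\beta=1+b$.
By \eqref{eq:C}, $\log C(1+b)=-\log b-1+o(1)$ as $b\to0$.
Taking $b=1/h$ gives $F(h)\le h+\log h+o(1)$.
Since $C>1$, the minimizing $b$ must then tend to zero.
The inequality $bh-\log b-1\ge\log h$ gives the matching lower bound.
\end{proof}

\begin{rem}
Theorems~\ref{thm:main} and~\ref{thm:random} show that $\E H(\p)$, $H(\bp)$ and $\sum_k\bar p_k\log k$ are finite or infinite together.
By \eqref{eq:PYmean}, this includes the finiteness of the entropy of the marginal Pitman--Yor process, which is proved in \cite{HT} by regular variation.
\end{rem}

\subsection{Fixed populations}

The maximizer above has a random number of species.
Excluding randomness lowers the maximum by $\gamma$ in the limit.

\begin{thm}\label{thm:fixed}
As $h\to\infty$, the supremum of $H(\bp)$ over fixed populations with $H(\p)=h$ is
\[
h+\log h-\gamma+o(1).
\]
It is attained to this accuracy by the Zipf populations $p_i=i^{-1/d}/\zeta(1/d)$ as $d\uparrow1$.
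\end{thm}

\begin{proof}
Let $\tau=\xi_X/p_X$ be the clock time of $X$, and let $\HH$ denote differential entropy.
The density of $\tau$ is $f(t)=\sum_ip_i^2e^{-tp_i}$, and $\E\log\tau=h-\gamma$.

For the upper bound, take a sequence of populations with $h\to\infty$.
After passing to a subsequence, either $\delta$ is bounded away from zero or $\delta\to0$.
In the first case, put $\beta=1+1/h$.
Apply Gibbs' inequality with weight $1/2$ at $k=1$ and weights $e^{-\beta g(k)}/(2C(\beta))$ at $k\ge2$.
Since $\Lambda(\bp)\le h$,
\[
H(\bp)\le\log2+\beta h+(1-\delta)\log C(\beta)=h+(1-\delta)\log h+O(1),
\]
which is eventually below $h+\log h-\gamma$.

In the second case, the inequality $\log(1+x)\le\sqrt x$ gives $\E\log(1+1/\tau)\le\E\tau^{-1/2}\le\sqrt{\pi\delta}\to0$.
Gibbs' inequality with the density $h^{-1}(1+t)^{-1-1/h}$ then yields
\[
\HH(\tau)\le\log h+(1+1/h)\E\log(1+\tau)=h+\log h+1-\gamma+o(1).
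\]
The upper bound follows from Lemma~\ref{lem:cont} below.

For the lower bound, let $p_i=ci^{-1/d}$ with $c=1/\zeta(1/d)$.
The entropy $h=-\log c-\zeta'(1/d)/\{d\zeta(1/d)\}$ is continuous in $d$.
The pole of $\zeta$ at $1$ gives $c\sim1-d$ and $h\sim1/(1-d)$ as $d\uparrow1$.
In particular, every large value of $h$ occurs, and $\delta\le c\to0$.
The function $x\mapsto c^2x^{-2/d}\exp(-tcx^{-1/d})$ is unimodal, so its sum over the positive integers is at most its integral plus its maximum.
Thus
\[
f(t)\le d\,\Gamma(2-d)c^dt^{d-2}+4e^{-2}t^{-2}\le c^dt^{d-2}\{1+(ct)^{-d}\}.
\]
Since $(c\tau)^{-d}=\xi_X^{-d}/X$,
\[
\E\log\{1+(c\tau)^{-d}\}\le\Gamma(1-d/2)\,\E X^{-1/2}\le\sqrt\pi\,c\,\zeta(3/2)\to0 .
\]
Consequently,
\[
\HH(\tau)\ge-d\log c+(2-d)(h-\gamma)-o(1)=h+\log h+1-\gamma+o(1),
\]
and Lemma~\ref{lem:cont} applies again.
\end{proof}

The next lemma compares $Z$ with the expected number of discoveries by time $\tau$.
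This approximation is familiar from the analysis of caches~\cite{Fagin,Jelenkovic}.
We need it at the level of entropy, uniformly over populations.

\begin{lem}\label{lem:cont}
As $\delta\to0$, uniformly over fixed populations with finite entropy, $H(\bp)=\HH(\tau)-1+o(1)$.
\end{lem}

\begin{proof}
Put $\Phi(t)=\sum_i(1-e^{-tp_i})$, $Y=\Phi(\tau)$ and $S=Z-U$, where $U$ is an independent uniform variable on $(0,1)$.
The density of $S$ is $s\mapsto\bar p_{\lceil s\rceil}$.
Hence $\HH(S)=H(\bp)$, which is finite by Theorem~\ref{thm:random}.
The density of $Y$ at $\Phi(t)$ is $-\Phi''(t)/\Phi'(t)$.
Since $\Phi'$ is the survival function of $\tau$, the variable $\Phi'(\tau)$ is uniform, and $\HH(Y)=\HH(\tau)-1$.
Both densities are nonincreasing on $(0,\infty)$ and bounded by $\delta\le1$.
For $Y$, this follows from the log-convexity of $\Phi'$.

Given $(X,\tau)$, the variable $Z-1$ is a sum of independent Bernoulli variables, with total mean in $[Y-1,Y]$.
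Therefore
\begin{equation}\label{eq:var}
\E[(S-Y)^2\mid Y]\le Y+\tfrac1{12}+\tfrac14\le Y+1 .
\end{equation}
Fix $\ve\in(0,1)$ and let $\mathcal B=\{|S-Y|>\ve Y/2\}$.
Let $(V,V')$ be either $(S,Y)$ or $(Y,S)$.
Outside $\mathcal B$ we have $V\le(1+\ve)V'$.
Apply Gibbs' inequality to $V$ with the density
\[
x\mapsto\frac{1-\ve}{1+\ve}f_{V'}\Big(\frac x{1+\ve}\Big)+\frac{\ve}{(1+x)^2},
\]
keeping the first term outside $\mathcal B$ and the second on $\mathcal B$.
Since $f_{V'}$ is nonincreasing and at most one,
\[
\HH(V)\le\HH(V')+\log\frac{1+\ve}{1-\ve}+\E[\log(1/\ve)+2\log(1+V);\,\mathcal B].
\]
Now $\log(1+V)\le\log(1+Y)+|S-Y|/(1+Y)$.
By \eqref{eq:var} and Chebyshev's inequality, the last expectation is at most $\E\chi(Y)$, where
\[
\chi(y)=\{\log(1/\ve)+2\log(1+y)\}\min\Big\{1,\frac{4(y+1)}{\ve^2y^2}\Big\}+\frac2{\sqrt{1+y}}.
\]
The function $\chi$ is bounded and vanishes at infinity, while $\Pb(Y\le y)\le\delta y$.
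So $\E\chi(Y)\to0$ uniformly as $\delta\to0$.
Using both choices of $(V,V')$ and then letting $\ve\to0$ shows that $\HH(S)-\HH(Y)\to0$.
\end{proof}

\begin{rem}
By \eqref{eq:PYmean} and \eqref{eq:PY2}, the process $\mathrm{PY}(d,0)$ also satisfies $H(\bp)=h+\log h-\gamma+o(1)$ as $d\uparrow1$, with $h=\E H(\p)$.
Taking the marginal thus inflates its entropy asymptotically as much as for the worst fixed population.
\end{rem}

\section{R\'enyi entropies}\label{sec:renyi}

For $\nu\in(0,\infty)$ with $\nu\ne1$, define
\[
H_\nu(\p)=\frac1{1-\nu}\log\E\sum_ip_i^\nu,
\]
and put $H_1(\p)=\E H(\p)$.
For fixed populations these are the usual R\'enyi entropies.
Let $\omega(\nu)$ be the supremum of $|H_\nu(\p)-H_\nu(\p')|$ over pairs of random populations with the same marginal, where $|\infty-\infty|=0$.

\begin{thm}\label{thm:renyi}
We have $\omega(\nu)<\infty$ if and only if $1\le\nu<3$.
Moreover, $\omega(1)=\gamma$ and $\omega(2)=0$.
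\end{thm}

\begin{proof}
The two values follow from Theorem~\ref{thm:main}, Corollary~\ref{cor:gamma} and $H_2(\p)=-\log\bar p_1$.
For other orders, put $s=\nu-1$.
For a fixed population, let $M$ be the number of species of $\bm u(\bp)$, and define
\[
Q=\sum_ip_i^{1+s}=\E p_X^s,
\qquad
A=\E M^{-s}=\sum_{m\ge1}m^{1-s}(\bar p_m-\bar p_{m+1}).
\]
If $Q$ and $A$ are comparable up to constants depending only on $s$, written $Q\asymp A$, then $\omega(\nu)<\infty$.
Indeed, $A$ is linear in the marginal, so the comparison survives averaging over $\p$.
If they are not comparable, the pairs $(\p,\bm u(\bp))$ show that $\omega(\nu)=\infty$.

We use three observations.
First, an undiscovered species $i$ comes next with probability at least $p_i$, so $\E[Z\mid X]\le1/p_X$.
Second,
\begin{equation}\label{eq:half}
\Pb(I_k=i,\ R_{k-1}\ge1/2)\le2p_i .
\end{equation}
Third, for $s<1$, telescoping as in Proposition~\ref{prop:uniform} gives $A=\E[Z^{1-s}-(Z-1)^{1-s}]$.

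\emph{Case $-1<s<0$.}
Put $t=-s$.
Take one species of mass $1-\ve$ and $n$ species of mass $\ve/n$, where $\ve\le1/2$.
Then $A\le2\E Z^t\le2\{2+\ve(n+1)^t\}$ and $Q\ge\ve^{1-t}n^t$.
Thus $\limsup_{n\to\infty}A/Q\le2\ve^t$, which is arbitrarily small.

\emph{Case $0<s<1$.}
Here $(1-s)\E Z^{-s}\le A\le\E Z^{-s}$, and Jensen's inequality gives $\E Z^{-s}\ge Q$.
Given the order of discovery, the indices $k$ with $R_{k-1}\ge1/2$ form an initial segment of mass at least $1/2$.
Together with \eqref{eq:half}, this yields
\[
\E Z^{-s}\le2\E[Z^{-s};\,R_{Z-1}\ge1/2]
\le2\sum_ip_i\Big(2p_i\sum_{k\le1/p_i}k^{-s}+p_i^s\Big)
\le\Big(\frac4{1-s}+2\Big)Q .
\]

\emph{Case $1<s<2$.}
Since $m^{1-s}\asymp\sum_{n\ge m}n^{-s}$, we have $A\asymp\sum_{n\ge1}n^{-s}(\delta-\bar p_{n+1})$.
Let $\theta_i(n)$ be the probability that $i$ is among the first $n$ species discovered.
Conditioning on these species gives $\E[R_n\tilde p_{n+1}]=\sum_ip_i^2\{1-\theta_i(n)\}$, and hence
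\begin{equation}\label{eq:diff}
\delta-\bar p_{n+1}=\sum_ip_i^2\theta_i(n)-\E[(1-R_n)\tilde p_{n+1}].
\end{equation}
Since $\E[1-R_n]\le n\delta$, Markov's inequality and \eqref{eq:half} give $\theta_i(n)\le2np_i+2n\delta$.
Also $\theta_i(n)\ge1-(1-p_i)^n$.
With Lemma~\ref{lem:swap}, we obtain
\begin{gather*}
\tfrac12\min(1,np_i)\le\theta_i(n)\le\min\{1,2n(p_i+\delta)\},\\
0\le\E[(1-R_n)\tilde p_{n+1}]\le\delta\min(1,4n\delta).
\end{gather*}
Multiply \eqref{eq:diff} by $n^{-s}$ and sum, using $\sum_nn^{-s}\min(1,nx)\asymp x^{s-1}$ for $0<x\le4$.
For a constant $c_s$, this gives
\[
A\le c_s(Q+\delta^s),\qquad Q\le c_s(A+\delta^s).
\]
Finally, $\delta=\E p_X=\E M^{-1}$, so $\delta^s\le\min(Q,A)$ by Jensen's inequality.
Hence $Q\asymp A$.

\emph{Case $s\ge2$.}
Take $n$ species of mass $2/(3n)$ and $n$ species of mass $1/(3n)$, so that $Q\le n^{-s}$.
For $m\le n/2$, at least $n^2/4$ pairs of unequal mass remain after $m-1$ discoveries.
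Lemma~\ref{lem:swap} gives $\bar p_m-\bar p_{m+1}\ge1/(162n^2)$.
Therefore
\[
\frac AQ\ge\frac{n^{s-2}}{162}\sum_{m\le n/2}m^{1-s}\to\infty\qquad(n\to\infty).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Averaging species probabilities in order of discovery preserves the mean Shannon entropy up to an ambiguity whose worst-case size is exactly $\gamma$.
The entropy is recovered by applying $\Lambda$ to the marginal.
Applying $H$ instead can overstate it by $\log h+o(1)$ for random populations and by $\log h-\gamma+o(1)$ for fixed ones.
Among R\'enyi entropies, precisely the orders in $[1,3)$ are preserved up to a bounded error.

We leave three questions open.
The first is the value of $\omega(\nu)$ for $\nu\in(1,2)\cup(2,3)$.
The second is the largest mean entropy compatible with a given marginal $\q$; the smallest is $\Lambda(\q)$ by Proposition~\ref{prop:uniform} and Theorem~\ref{thm:main}.
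The third is whether two fixed populations with the same marginal must agree up to relabeling.

\begin{thebibliography}{99}
\bibitem{AlonOrlitsky} Alon, N., Orlitsky, A. (1994). ``A lower bound on the expected length of one-to-one codes'' \textit{IEEE Trans. Inform. Theory} \textbf{40}, 1670--1672.
\bibitem{Archer} Archer, E., Park, I. M., Pillow, J. W. (2014). ``Bayesian entropy estimation for countable discrete distributions'' \textit{J. Mach. Learn. Res.} \textbf{15}, 2833--2868.
\bibitem{Barrera} Barrera, J., Huillet, T., Paroissin, C. (2006). ``Limiting search cost distribution for the move-to-front rule with random request probabilities'' \textit{Oper. Res. Lett.} \textbf{34}, 557--563.
\bibitem{Bentley} Bentley, J. L., Sleator, D. D., Tarjan, R. E., Wei, V. K. (1986). ``A locally adaptive data compression scheme'' \textit{Comm. ACM} \textbf{29}, 320--330.
\bibitem{Donnelly} Donnelly, P. (1991). ``The heaps process, libraries, and size-biased permutations'' \textit{J. Appl. Probab.} \textbf{28}, 321--335.
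\bibitem{Elias} Elias, P. (1987). ``Interval and recency rank source coding: two on-line adaptive variable-length schemes'' \textit{IEEE Trans. Inform. Theory} \textbf{33}, 3--10.
\bibitem{Fagin} Fagin, R. (1977). ``Asymptotic miss ratios over independent references'' \textit{J. Comput. System Sci.} \textbf{14}, 222--250.
\bibitem{FillHolst} Fill, J. A., Holst, L. (1996). ``On the distribution of search cost for the move-to-front rule'' \textit{Random Structures Algorithms} \textbf{8}, 179--186.
\bibitem{HT} Hashino, T., Tsukuda, K. (2026). ``Estimating the Shannon entropy using the Pitman--Yor process'' arXiv:2602.08347.
\bibitem{Jelenkovic} Jelenkovi\'c, P. R. (1999). ``Asymptotic approximation of the move-to-front search cost distribution and least-recently used caching fault probabilities'' \textit{Ann. Appl. Probab.} \textbf{9}, 430--464.
\bibitem{Leisen} Leisen, F., Lijoi, A., Paroissin, C. (2010). ``Limiting behavior of the search cost distribution for the move-to-front rule in the stable case'' arXiv:1006.5835.
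\bibitem{Li} Li, C. T. (2025). ``Discrete layered entropy, conditional compression and a tighter strong functional representation lemma'' arXiv:2501.13736.
\bibitem{Long} Long, C. D. (2026). ``Radial extremality for LRU caching and the Fill--Holst conjecture'' arXiv:2605.26107.
\bibitem{Pitman} Pitman, J. (1996). ``Random discrete distributions invariant under size-biased permutation'' \textit{Adv. in Appl. Probab.} \textbf{28}, 525--539.
\bibitem{Ryabko} Ryabko, B. Ya. (1980). ``Data compression by means of a `book stack'\,'' \textit{Probl. Inf. Transm.} \textbf{16}, 265--269.
\bibitem{Shannon} Shannon, C. E. (1951). ``Prediction and entropy of printed English'' \textit{Bell Syst. Tech. J.} \textbf{30}, 50--64.
\bibitem{Topsoe} Tops\o e, F. (2001). ``Bounds for entropy and divergence for distributions over a two-element set'' \textit{J. Inequal. Pure Appl. Math.} \textbf{2}, no. 2, Article 25.
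\end{thebibliography}
\end{document}
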